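# Exact Operations Are Almost Free: Simulating Deep ReLU and Step Networks under Floating-Point Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical results on the expressive power of neural networks rest on two idealizations: real parameters and exact operations. Floating-point networks are known to be universal, but universality does not tell us how much either idealization is worth. We show that for deep narrow networks, exact operations are worth almost nothing. Consider any ReLU or Step network of width $N$ with $L$ layers and $\beta$-bit parameters, evaluated exactly. We construct a floating-point ReLU network with skip connections that returns its correctly rounded output on every floating-point input. The construction has $N^3L\beta$ parameters, up to logarithms and factors polynomial in the input dimension and the exponent range. Multiple-precision simulation, in contrast, is quadratic in $L$. A converse also holds, so deep narrow exact networks and floating-point networks of arbitrary shape have nearly the same complexity on every function. Real parameters behave differently: removing them has a quadratic cost, which is unavoidable. Our main tool is an algorithm that evaluates piecewise linear computations exactly without forming their intermediate values. It also runs $T$ steps of any fixed rational recurrent ReLU network in $O(T\log^2T)$ bit operations.

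## 1 Introduction

A central goal in the theory of deep learning is to determine how many parameters a network needs for a given task. Some of the most efficient known networks are deep and narrow. They attain optimal rates for approximating continuous functions [28] and memorize $n$ points with $o(n)$ parameters [17, 27]. These constructions assume exact operations. So do the results on quantized parameters in [6, 16], including the theorem of Ou, Schenkel and Bölcskei that the precision of parameters can be traded for depth.

Park, Hwang, Lee and Park [19] pointed out that such results therefore do not describe networks run on computers. They proved memorization and universal approximation under floating-point operations. Later work covers general activation functions [11], interval analysis [12], arbitrary summation orders [20], and minimum depth and width [18]. These constructions treat the target point by point or cell by cell. They do not give a small floating-point network when the target has a small exact network.

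The obstacle is that exact operations provide free memory. For $y\in[0,1)$, the map $y\mapsto(y+b)/2$ stores a bit $b$, and $y\mapsto 2y-\mathrm{Step}(2y-1)$ removes it again. A network of constant width with $L$ layers can thus keep $\Omega(L)$ bits in one neuron, and can add two such neurons in a single layer. A floating-point neuron holds one machine word.

Polynomial simulations follow from known results. Rational ReLU networks can be evaluated in polynomial time (see, e.g., [7]), and Boolean computations can be expressed by finite-precision networks [2, 14]. However, this route performs $L$ operations on $L$-bit numbers, so it squares the size of a narrow network. It leaves open whether exact operations give a polynomial advantage.

### 1.1 Summary of contribution

Our first set of results concerns networks with finite-bit parameters and exact operations. In this summary we suppress logarithms and factors polynomial in the input dimension and the exponent range.

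- Theorem 1, our main result, converts a network of width $N$ with $L$ layers and $\beta$-bit parameters into a floating-point network with $N^3L\beta$ parameters. The output is correctly rounded on all inputs. No stability or margin assumption is made.
- Theorem 2 gives a converse. Hence, function by function, narrow exact networks and floating-point networks have nearly the same complexity (Corollary 3).
- Theorem 4 evaluates $T$ steps of a fixed rational recurrent network exactly in time $O(T\log^2T)$, in place of $O(T^2)$.
- Corollary 6 gives the bound $W^{4/3}\beta$ for fully-connected networks with $W\asymp N^2L$ parameters, whatever the ratio of width to depth.

Our second set of results concerns real parameters.

- Theorems 7 and 8 show that $L^2$ floating-point parameters are sufficient and necessary for narrow ReLU networks with polynomially bounded real parameters. Theorem 8 also shows that the factor $L\beta$ in Theorem 1 is optimal.

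The new ingredient is Lemma 11, which yields Theorems 1 and 4. The other theorems combine known techniques. The closest predecessor of Lemma 11 is the half-GCD algorithm of Lehmer, Knuth and Schönhage [24], which Bell and Schleimer [4] extended to train tracks on surfaces. Those algorithms exploit the fact that, in their problems, the leading digits determine the next steps. This fails for general networks.

Frank and Tardos [9] showed that a vector can be replaced by a short one that gives the same signs to all small integer linear forms. That idea inspired our approach, although we do not use their lattice reduction. We also use fingerprints modulo a prime [13] and Adleman's argument [1] for fixing the prime.

### 1.2 Organization

Section 2 fixes the setup. Sections 3 and 4 state the results for finite-bit and real parameters, and Sections 5 and 6 prove them. Section 7 discusses limitations, and Section 8 concludes.

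## 2 Problem setup and notations

### 2.1 Notations

Logarithms have base two. We write $\widetilde O(X)$ for $O(X\log^c(X+2))$. The exponent $c$ and all implied constants are absolute unless stated otherwise.

For a matrix $A$, let $\|A\|$ be its largest absolute row sum. This norm is submultiplicative. It is the $\ell_1$ norm on row vectors and the $\ell_\infty$ norm on column vectors. The *balanced residue* modulo $Q$ is the residue in $(-Q/2,Q/2]$. We put
$$\mathrm{ReLU}(x)=\max\{x,0\},\qquad \mathrm{Step}(x)=\mathbb 1[x\ge0],\qquad \mathrm{sat}(x)=\mathrm{ReLU}(x)-\mathrm{ReLU}(x-1).$$

A *machine* is a deterministic multitape Turing machine. A *circuit* is a Boolean circuit of fan-in at most two. It is *layered* if each gate reads only the preceding layer and the outputs form the last layer.

### 2.2 Floating-point numbers and operations

Let $q\ge2$ and $1\le p\le2^{q-1}$. This covers all formats with bounded exponent considered in [19]. Put $e_{\min}=2-2^{q-1}$ and $e_{\max}=2^{q-1}-1$. The set of floats is
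$$\mathbb F=\mathbb F_{p,q}=\{k\,2^{e-p}: k,e\in\mathbb Z,\ |k|<2^{p+1},\ e_{\min}\le e\le e_{\max}\}.$$
We use the quantities
$$\eta=2^{e_{\min}-p},\qquad w=p+q+1,\qquad R=e_{\max}-e_{\min}+p+1.$$
Then $|\mathbb F|\le2^w$ and $w=O(R)$. Every float is $\eta$ times an integer of absolute value below $2^R$. For single precision, $w=32$ and $R=277$. The *code* of $x\in\mathbb F$ consists of the $R$-bit expansions of $\mathrm{ReLU}(x)/\eta$ and $\mathrm{ReLU}(-x)/\eta$.

For $x\in\mathbb R$, let $\lceil x\rfloor$ be the nearest element of $\mathbb F$, with ties to even. In the absence of overflow, the floating-point operations are $x\oplus y=\lceil x+y\rfloor$, $x\ominus y=\lceil x-y\rfloor$ and $x\otimes y=\lceil xy\rfloor$.

### 2.3 Neural networks

A network with $d$ inputs is a list of neurons. Each neuron forms a nonempty weighted sum of some of the inputs, the earlier neurons and the constant $1$. It then applies an activation function, except for the last neuron, whose sum is the output. The *parameters* are all the weights, including biases. When a network has $W$ parameters we assume $d\le W$, since unused inputs can be deleted.

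A network is *layered* if every neuron reads only the preceding layer and the constant. Its *width* is the largest size of a layer, including the input layer.

An *exact network* is layered, uses ReLU or Step at each hidden neuron, and is evaluated over $\mathbb R$. It is *$\beta$-bit* if the parameters of each layer are fractions with a common positive denominator, where the denominator and the numerators have absolute value at most $2^\beta$. For example, a network with parameters in $\mathbb F$ is $R$-bit.

A *floating-point network* uses ReLU, has parameters in $\mathbb F$, and is evaluated from left to right with $\otimes$ and $\oplus$. It may have skip connections unless we call it layered. The layered case is the model of [19]. The network *represents* $\varphi:\mathbb F^d\to\mathbb F$ if it outputs $\varphi(\mathbf x)$, without overflow, for every $\mathbf x\in\mathbb F^d$.

## 3 Simulation of networks with finite-bit parameters

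The proofs of the theorems in this section are in Section 5.

### 3.1 Narrow network results

**Theorem 1.** *Let $f$ be a $\beta$-bit exact network with $d$ inputs, width $N$ and $L$ layers. Then $\mathbf x\mapsto\lceil f(\mathbf x)\rfloor$ is represented on $\mathbb F^d$ by a floating-point network with*
$$\widetilde O\big(N^3L(\beta+dw)+N^2R\big)$$
*parameters.*

The neurons of $f$ can hold order $NL^2\beta$ bits in total. When $L$ is large, the floating-point network is far too small to write these values down. It nevertheless determines the sign of every pre-activation.

The idea is as follows. During the next $k$ layers, the network only asks for signs of linear forms in the current state whose coefficients have about $k\beta$ bits. The leading digits of such a form may cancel, to any depth. However, a pigeonhole argument shows that the first surviving digit always lies in one of $O(N)$ short ranges of positions. We compute the digits in a range when they are first needed and keep them for the rest of the $k$ layers. Doing this for $k=1,2,4,\dots$ simultaneously gives the theorem.

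The next theorem goes in the opposite direction.

**Theorem 2.** *There is an absolute constant $c$ with the following property. If $\varphi:\mathbb F^d\to\mathbb F$ is represented by a floating-point network with $I$ parameters, then $\varphi$ is the restriction of a $c$-bit exact ReLU network of width at most $cd$ with $\widetilde O((I+d)R^2)$ layers.*

Let $\mathrm{Fl}(\varphi)$ be the least number of parameters of a floating-point network representing $\varphi$. Let $\mathrm{Ex}(\varphi)$ be the least number of layers of a $c$-bit exact network of width at most $cd$ whose rounded output is $\varphi$. Theorems 1 and 2 give the following.

**Corollary 3.** *For every $\varphi:\mathbb F^d\to\mathbb F$,*
$$\mathrm{Fl}(\varphi)=\widetilde O\big(d^4R\cdot\mathrm{Ex}(\varphi)\big),\qquad \mathrm{Ex}(\varphi)=\widetilde O\big(R^2(\mathrm{Fl}(\varphi)+d)\big).$$

Both complexities can be exponential in $dw$, whereas the factors separating them are polynomial in $d$ and $R$. Upper and lower bounds for either model therefore transfer to the other.

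Our method also has a uniform version.

**Theorem 4.** *Fix a finite set of layers $\mathbb Q^N\to\mathbb Q^N$ with rational parameters and ReLU or Step activations. Given layers $\Phi_1,\dots,\Phi_T$ from this set, with $T\ge2$, and a rational vector $\mathbf x$ of $O(T)$ bits, a machine computes $\Phi_T\circ\dots\circ\Phi_1(\mathbf x)$ exactly in time $O(T\log^2T)$.*

Siegelmann and Sontag [26] proved that rational recurrent networks simulate Turing machines in linear time. Direct simulation in the other direction takes quadratic time. Theorem 4 shows that the two models have the same running time up to a factor $O(\log^2T)$.

### 3.2 Results for arbitrary width

When the width exceeds the depth, it is cheaper to compute all intermediate values.

**Theorem 5.** *Let $f$ be as in Theorem 1 and have $W$ parameters.*

*(a) The map $\lceil f\rfloor$ is represented by a floating-point network with $\widetilde O(W(L\beta+R))$ parameters. With an additional term $O(dR^2)$, the network can be taken layered.*

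*(b) If $L\le N^{0.17}$, then for every $\delta>0$, $\widetilde O(N^{2+\delta}L(\beta+R))$ parameters suffice. Here the implied constant depends on $\delta$.*

We have $W=O(N^2L)$ and $\min\{N,L\}\le(N^2L)^{1/3}$. Taking the better of Theorems 1 and 5(a) gives a bound for every shape.

**Corollary 6.** *For $f$ as in Theorem 1, the map $\lceil f\rfloor$ is represented by a floating-point network with $\widetilde O\big((N^2L)^{4/3}(\beta+dR)\big)$ parameters.*

## 4 Simulation of networks with real parameters

For real parameters we use the error criterion of [19]:
$$|g(\mathbf x)-f(\mathbf x)|\le|f(\mathbf x)-\lceil f(\mathbf x)\rfloor|+\varepsilon\qquad\text{for all }\mathbf x\in[0,1]^d\cap\mathbb F^d.\tag{1}$$
A standard truncation argument gives the following upper bound. The proofs of both theorems in this section are in Section 6.

**Theorem 7.** *Let $f$ be an exact ReLU network with $L$ layers and $W$ real parameters in $[-B,B]$, where $B\ge2$. For $0<\varepsilon\le1/2$, some layered floating-point network $g$ with*
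$$\widetilde O\big(W(L\log B+\log(1/\varepsilon))+dR^2\big)$$
*parameters satisfies (1).*

For narrow networks this is quadratic in $L$. Here the quadratic cost cannot be removed.

**Theorem 8.** *Let $k\le K$ be powers of two with $k\ge1$, $K\ge2$ and $Kk\le2^{pd}$. There is an $O(k+\log K)$-bit exact ReLU network $f$, with $O(1)$ neurons per hidden layer and $O(K)$ parameters of magnitude $O(K^2)$, such that every floating-point network satisfying (1) with $\varepsilon=1/3$ has*
$$\Omega\!\left(\frac{Kk}{w+\log(dK)}\right)$$
*parameters.*

Taking $k=K\asymp L$ gives the quadratic lower bound. Taking $K\asymp L$ and $k\asymp\beta$, for $\log L\le\beta\le L$, shows that the factor $L\beta$ in Theorem 1 is optimal up to logarithms. The condition $Kk\le2^{pd}$ ensures that the domain has enough points.

## 5 Proofs of results for finite-bit parameters

### 5.1 Technical lemmas

We use four published results.

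- **(C1)** A machine multiplies $n$-bit integers in time $O(n\log n)$ [10] and, by Newton iteration, divides them with remainder in time $\widetilde O(n)$. Addition, multiplication and division have circuits of size $\widetilde O(n)$ and polylogarithmic depth [23, 25].
- **(C2)** For a fixed machine, $n$ steps on inputs of length at most $n$ can be simulated by a circuit of size $O(n\log n)$ [22].
- **(C3)** Given a description of a circuit and an input, of total length $n$, a machine evaluates the circuit in time $\widetilde O(n)$ [21].
- **(C4)** Over $\mathbb Q$, the product of an $n\times n$ matrix and an $n\times\lfloor n^{0.172}\rfloor$ matrix has a bilinear algorithm with $O(n^2\log^2n)$ multiplications [5].

The first lemma contains all of the floating-point analysis.

**Lemma 9.** *Suppose that a circuit of size $S$ maps the codes of $x_1,\dots,x_d$ to the code of $\varphi(\mathbf x)$ for all $\mathbf x\in\mathbb F^d$. Then $\varphi$ is represented by a floating-point network with $O(S+dR)$ parameters. If the circuit is layered, there is also a layered network with $O(S+dR^2)$ parameters.*

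*Proof.* We first extract the codes. Start with $r=\mathrm{ReLU}(\pm x_i)$ and let $e$ decrease from $e_{\max}$ to $e_{\min}-p$. We maintain $r\in\mathbb F\cap[0,2^{e+1})$. The gap between $2^e$ and the preceding float is $\delta=\max\{2^{e-p-1},\eta\}$.

Put $s=\mathrm{ReLU}(2^e\ominus r)$. Rounding is monotone, so $s=0$ if $r\ge2^e$, and $\delta\le s\le2^e$ otherwise. Hence
$$\mathrm{ReLU}(\delta\ominus s)=\delta b,\qquad b=\mathbb 1[r\ge2^e].$$
Since $2^{-e_{\max}}\le1/\delta\le2^{2e_{\max}}$, two exact multiplications by powers of two in $\mathbb F$ produce $b$. Replace $r$ by $r\ominus(2^e\otimes b)$. This is exact, because deleting binary digits from a float leaves a float. Each digit costs $O(1)$ parameters.

Next, express the circuit using NOR gates. For bits $a$ and $b$, the gate is $\mathrm{ReLU}(1-a-b)$. Its partial sums lie in $\{-2,-1,0,1\}\subset\mathbb F$, so it is exact.

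The output neuron adds the bits of the code of $\varphi(\mathbf x)$ with weights $\pm2^e$. Every partial sum is obtained from $\varphi(\mathbf x)$ by deleting digits, so it is exact. No operation overflows, and the argument is valid for every summation order.

For the layered statement, copy values to the next layer using $\mathrm{ReLU}(y)=y$ for $y\ge0$. The extraction has $O(R)$ layers of $O(dR)$ neurons. Each layer of the circuit becomes $O(1)$ layers of proportional size. ∎

The next lemma says that small integer forms take values at only a few scales.

**Lemma 10.** *Let $m,t\in\mathbb N$ with $2^t>9m$, and let $\mathbf u\in\mathbb R^m$. Let $\mathbf a_1,\dots,\mathbf a_r$ be integer rows with $\|\mathbf a_i\|\le2^t$. Suppose that the numbers $z_i=\mathbf a_i\mathbf u$ are nonzero and satisfy $|z_{i+1}|\ge2^t|z_i|$. Then $r<3m$.*

*Proof.* Otherwise we may assume $r=3m$. Consider the rows $\sum_ic_i\mathbf a_i$ for $\mathbf c\in\{0,\dots,2^t-1\}^r$. If $i$ is the last index at which $\mathbf c$ and $\mathbf c'$ differ, then
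$$\Big|\sum_k(c_k-c_k')z_k\Big|\ge|z_i|\Big(1-(2^t-1)\sum_{k=1}^{i-1}2^{-tk}\Big)>0.$$
So these $2^{3mt}$ rows are distinct. Their entries have absolute value at most $3m4^t$, which allows at most $(9m4^t)^m<2^{3mt}$ rows. This is a contradiction. ∎

We now state the main lemma. Let $m,T,\gamma,\rho\in\mathbb N$ with $2^\gamma>9m$, and let $\mathbf v_0\in\mathbb Z^m$ with $\|\mathbf v_0\|\le2^\rho$. A *request sequence* consists of these data followed by rounds $\tau=0,\dots,T-1$. Round $\tau$ contains:

1. at most $m$ *queries*, each an integer row $\mathbf a$ with $\|\mathbf a\|\le2^\gamma$ and $\mathbf a\mathbf v_\tau\ne0$;
2. then one *update*, an integer $m\times m$ matrix $A_\tau$ with $\|A_\tau\|\le2^\gamma$, which defines $\mathbf v_{\tau+1}=A_\tau\mathbf v_\tau$.

A machine *serves* the sequence if it outputs the sign of each $\mathbf a\mathbf v_\tau$ before reading the next request, and outputs $\mathbf v_T$ at the end. In particular, requests may depend on earlier answers.

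**Lemma 11.**

*(a) There is a machine, taking a prime $P$ as an additional input, with the following property. For each request sequence and all but $O(m^2T(\rho+T\gamma))$ primes $P$, it serves the sequence in time $\widetilde O(m^3T(\gamma+\log P)+m^2\rho)$.*

*(b) For fixed $m$ and $\gamma$, there is a machine that serves every sequence with $T\ge2$ and $\rho=O(T)$ in time $O(T\log^2T)$.*

### 5.2 Proof of Lemma 11

**Step 1: levels.** Choose $J$ with $T<2^J\le2T$, and put $t_j=2^j\gamma$ for $0\le j\le J$. Note that $t_j\ge4$. An *epoch* of level $j$ is a maximal run of rounds on which $\lfloor\tau/2^j\rfloor$ is constant. There are at most $2^{J-j}$ such epochs.

Let $\mathbf u_j$ be the state at the start of the current epoch of level $j$. Then
$$\mathbf u_0=\mathbf v_\tau,\qquad \mathbf u_J=\mathbf v_0,\qquad \mathbf u_j=M_j\mathbf u_{j+1}.$$
Here $M_j$ is the identity if digit $j$ of $\tau$ in binary is zero, and is a product of $2^j$ updates otherwise. In both cases $\|M_j\|\le2^{t_j}$.

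The machine stores $\mathbf v_0$ and the matrices $M_j$, but not the vectors $\mathbf u_j$ for $j<J$. On receiving $A_\tau$, it finds the position $j$ of the lowest zero digit of $\tau$. It replaces $M_j$ by $A_\tau M_0\cdots M_{j-1}$ and resets $M_0,\dots,M_{j-1}$ to the identity. At the end it outputs $\mathbf v_T=M_0\cdots M_{J-1}\mathbf v_0$.

**Step 2: windows.** Fix $j$ and write $t=t_j$. A *window* of level $j$ is a pair $(e,\mathbf h)\in t\mathbb Z\times\mathbb Z^m$ such that
$$\|\mathbf h-2^{-e}\mathbf u_j\|\le2.$$
Let $\mathbf a$ be an integer row with $\|\mathbf a\|\le2^t$ and $z=\mathbf a\mathbf u_j\ne0$. We say that

- the exponent $e$ *fits* $\mathbf a$ if $2^{6t-1}\le2^{-e}|z|\le2^{7t+1}$;
- the window *resolves* $\mathbf a$ if $2^{4t}\le|\mathbf a\mathbf h|<2^{8t}$.

We always have $|\mathbf a\mathbf h-2^{-e}z|\le2^{t+1}$. Since $t\ge4$, this gives two facts.

- **(F1)** If $e$ fits $\mathbf a$, then every window with exponent $e$ resolves $\mathbf a$.
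- **(F2)** If $(e,\mathbf h)$ resolves $\mathbf a$, then $z$ has the sign of $\mathbf a\mathbf h$, and $\tfrac12|\mathbf a\mathbf h|\le2^{-e}|z|\le2|\mathbf a\mathbf h|$.

The vector $\mathbf h$ may have many digits. The machine stores only $e$ and the residue of $\mathbf h$ modulo
$$Q_j=2^{\kappa t_j}P.$$
We take $\kappa=10$ for part (a). For part (b) we take $\kappa=m+10$ and $P=1$. If the window resolves $\mathbf a$, then $\mathbf a\mathbf h$ equals its balanced residue modulo $Q_j$, so it can be computed from the stored data.

**Step 3: passing a window down.** Let $j<J$, and let $t$, $\mathbf a$ and $z$ be as in Step 2. The row $\mathbf aM_j$ has norm at most $2^{t_{j+1}}$, and $\mathbf aM_j\mathbf u_{j+1}=z$. Suppose that a window $(e,\mathbf h)$ of level $j+1$ resolves this row. Then $y=\mathbf aM_j\mathbf h$ satisfies $2^{8t}\le|y|<2^{16t}$.

Let $s$ be the multiple of $t$ with $2^{6t}\le2^{-s}|y|<2^{7t}$. Then $2t\le s\le9t$. Define
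$$e'=e+s,\qquad \mathbf h'=\lfloor2^{-s}M_j\mathbf h\rfloor,\tag{2}$$
where the floor is coordinatewise. This is a window of level $j$, because $e'\in t\mathbb Z$ and
$$\|\mathbf h'-2^{-e'}\mathbf u_j\|\le1+2^{-s}\|M_j\|\,\|\mathbf h-2^{-e}\mathbf u_{j+1}\|\le1+2^{1-t}\le2.$$
By (F2) at level $j+1$, the number $2^{-e'}|z|$ is within a factor two of $2^{-s}|y|$. Hence $e'$ fits $\mathbf a$, and the new window resolves $\mathbf a$ by (F1).

The residue of $\mathbf h$ modulo $Q_{j+1}$ determines $\mathbf h'$ modulo $2^{2\kappa t-s}P$. This modulus is a multiple of $Q_j$, since $s\le9t$. Thus (2) can be carried out on the stored data.

**Step 4: the algorithm.** Each level $j<J$ keeps a list of windows, which is emptied when its epoch ends. The procedure $\mathrm{Find}_j(\mathbf a)$ returns a window of level $j$ that resolves $\mathbf a$. It uses a test, specified below, that accepts only resolving windows.

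1. If $j=J$, compute $z=\mathbf a\mathbf v_0$. Choose $e\in t_J\mathbb Z$ with $2^{6t_J}\le2^{-e}|z|<2^{7t_J}$, and return $(e,\lfloor2^{-e}\mathbf v_0\rfloor)$.
2. If $j<J$ and the test accepts some listed window, return the first such window.
3. Otherwise the call is a *miss*. Call $\mathrm{Find}_{j+1}(\mathbf aM_j)$, apply (2), add the result to the list, and return it.

A query is answered by calling $\mathrm{Find}_0(\mathbf a)$ and using (F2). The value $z$ is the same throughout the recursion, and $1\le|z|\le2^{\rho+T\gamma}$. So all exponents have absolute value $O(\rho+T\gamma)$, and the entries of all unreduced vectors $\mathbf h$ have $O(\rho+T\gamma)$ bits.

We claim that *each list contains fewer than $9m$ distinct exponents*. Otherwise $3m$ of them are congruent modulo $3t$. Each fits the row whose miss created it. Order these rows by their exponents. The absolute values of their products with $\mathbf u_j$ then grow by factors of at least
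$$2^{3t}\cdot2^{6t-1}/2^{7t+1}=2^{2t-2}\ge2^t.$$
This contradicts Lemma 10.

**Step 5: the test for (a).** First consider an *ideal run*, which keeps the unreduced vectors $\mathbf h$ and accepts exactly the resolving windows. This run does not depend on $P$.

By (F1), every miss in the ideal run creates an exponent that is not yet listed. So there are fewer than $9m$ misses per epoch. Level $j$ therefore receives $O(m2^{J-j})$ calls in total, and the whole run performs $O(m^2T)$ tests.

The actual test computes the balanced residue $r$ of $\mathbf a\mathbf h$ modulo $Q_j$, and accepts if $2^{4t}\le|r|<2^{8t}$. It accepts every resolving window. To see when it accepts another one, let $r_0$ be the balanced residue of $\mathbf a\mathbf h$ modulo $2^{10t}$, and put
$$\Delta=(\mathbf a\mathbf h-r_0)/2^{10t}.$$
A false acceptance forces $r=r_0\ne\mathbf a\mathbf h$. Hence $\Delta\ne0$ and $P$ divides $\Delta$.

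Exclude every prime that divides a nonzero $\Delta$ arising in the ideal run. Each $\Delta$ has $O(\rho+T\gamma)$ bits, so we exclude $O(m^2T(\rho+T\gamma))$ primes. For every other prime, induction on the tests shows that the actual run makes the same decisions as the ideal run.

**Step 6: running time for (a).** Put $\lambda=\log P+\log(\rho+T\gamma)$. Give each level $j<J$ a tape segment of length $O(m^2(t_j+\lambda))$. It holds $M_j$, the list, and the argument of the active call at that level, if any. Arrange the segments in increasing order of $j$. Reaching segment $j$ and copying it to work tapes then costs $O(j+1)$ times its length.

Apart from recursion, a call at level $j$ performs $O(m^2)$ arithmetic operations on integers of $O(t_j+\lambda)$ bits. It reads the matrix and the list sequentially. An update that replaces $M_j$ performs $O((j+1)m^3)$ such operations, and this happens at most $2^{J-j}$ times. By (C1), the total cost of the levels below $J$ is
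$$\sum_{j<J}2^{J-j}(j+1)\,\widetilde O\big(m^3(2^j\gamma+\lambda)\big)=\widetilde O\big(m^3T(\gamma+\lambda)\big).$$
The $O(m)$ calls at level $J$ and the final product cost $\widetilde O(m^2(\rho+T\gamma+\log P))$. The term $\log(\rho+T\gamma)$ in $\lambda$ is absorbed by the logarithmic factors of the total. This proves (a).

**Step 7: proof of (b).** Store with each window the row whose miss created it. Accept $(e,\mathbf h)$ if $\mathbf a$ lies in the rational span of the rows stored with exponent $e$, and the window resolves $\mathbf a$.

If a miss on $\mathbf a$ produces the exponent $e$, then $\mathbf a$ was outside that span, by (F1). So the rows stored with any one exponent are linearly independent. By Step 4, there are fewer than $9m^2$ misses per epoch.

We check that the stored residues suffice for this test. Suppose that $\mathbf a=\sum_i\mu_i\mathbf b_i$, where the $\mathbf b_i$ are the rows stored with exponent $e$. Cramer's rule on a nonsingular integer minor, together with Hadamard's inequality, gives $|\mu_i|\le2^{mt}$. By (F1), $|\mathbf b_i\mathbf h|<2^{8t}$. Therefore
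$$|\mathbf a\mathbf h|<m2^{(m+8)t}<Q_j/2,$$
and $\mathbf a\mathbf h$ equals its balanced residue.

For fixed $m$ and $\gamma$, membership in the span is decided by $O(1)$ determinants. Level $j$ receives $O(2^{J-j})$ calls and updates. By (C1), each costs $O((j+1)(2^j+\log T))$, including tape movement. For updates, we multiply from left to right, so that the operand lengths grow geometrically. The sum over $j$ is $O(T\log^2T)$. The final product takes $O(\log T)$ multiplications of $O(T)$-bit integers, which is within the same bound. ∎

### 5.3 Proofs of Theorems 1 and 4

Let $\boldsymbol\psi_l\in\mathbb Q^N$ be the output of layer $l$, padded with zeros, where $\boldsymbol\psi_0$ is the input. Let $k_l$ be the common denominator of layer $l$. Put $D_0=1/\eta$ and $D_l=k_lD_{l-1}$. We apply Lemma 11(a) to the column vectors
$$\mathbf v_l=(D_l\boldsymbol\psi_l,\ D_l,\ 1),$$
with $m=N+2$, $T=L$, $\rho=R$ and $\gamma=\beta+\lceil\log(10m)\rceil$. Let $\mathbf e_i$ denote the $i$-th unit row.

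For neuron $i$ of layer $l$, let $\mathbf a_i$ be the row consisting of the numerators of its weights, the numerator of its bias, and a final zero. Its pre-activation is $\mathbf a_i\mathbf v_{l-1}/D_l$. We query $2\mathbf a_i+\mathbf e_m$. The queried value is odd, hence nonzero. It is positive exactly when the pre-activation is nonnegative.

The answers determine the update. Row $i$ is

- $\mathbf a_i$ for the output neuron, or for a ReLU neuron with a positive answer;
- $k_l\mathbf e_{N+1}$ for a Step neuron with a positive answer;
- zero otherwise.

The last two rows are $k_l\mathbf e_{N+1}$ and $\mathbf e_m$. This matrix maps $\mathbf v_{l-1}$ to $\mathbf v_l$, and all requests have norm at most $2^\gamma$.

Finally, $f(\mathbf x)=v/D_L$, where $v$ is the first coordinate of $\mathbf v_L$. All rounding boundaries are multiples of $\eta/2$. So the sign of $v$ and the division of $2|v|$ by the integer $\eta D_L$, with remainder, determine the code of $\lceil f(\mathbf x)\rfloor$.

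There are at most $2^{dw}$ inputs, and each excludes $O(m^2L(R+L\gamma))$ primes. The $n$-th prime is $O(n\log n)$. Hence a single prime with $\log P=O(dw+\log(NL\beta R))$ works for all inputs. With this prime, the running time is
$$\widetilde O\big(N^3L(\beta+dw)+N^2R\big).$$
Apply (C2), and fix the circuit inputs that describe $f$, the format and $P$. Lemma 9 then gives Theorem 1.

For Theorem 4, take $D_0$ to be the product of the denominators of $\mathbf x$. Use the same requests with Lemma 11(b), and return the fractions given by $\mathbf v_T$. ∎

### 5.4 Proof of Theorem 2

By (C1) and (C2), each floating-point operation has a circuit of size $\widetilde O(R)$ acting on codes. So $\varphi$ has a circuit of size $\widetilde O((I+d)R)$. Apply (C3) to each of its $2R$ output bits. A fixed machine then computes the code of $\varphi(\mathbf x)$, from this circuit and the input codes, in $\widetilde O((I+d)R^2)$ steps. At a constant slowdown, we may assume that it uses finitely many binary stacks and idles after halting.

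We simulate this machine following [26]. Encode a stack $b_1\cdots b_n$, read from the top, by
$$y=\sum_{i=1}^n(2b_i+1)4^{-i}\in[0,1).\tag{3}$$
Then $\mathrm{sat}(4y)$ indicates whether the stack is nonempty, and $\mathrm{sat}(4y-2)$ is its top bit. Pushing $b$ gives $(y+2b+1)/4$. Popping gives $4y-2\,\mathrm{sat}(4y-2)-\mathrm{sat}(4y)$.

A control bit $b$ selects a value $y\in[0,1)$ through $by=\mathrm{ReLU}(y+b-1)$, and the finite control is a fixed circuit. So one machine step takes $O(1)$ layers of width $O(1)$.

To load the input, keep the $2d$ values $\mathrm{ReLU}(\pm x_i)$ and process them one at a time. Halving a value $e_{\max}$ times gives $r\in[0,2)\cap2^{1-R}\mathbb Z$. Its units digit is
$$b=\mathrm{ReLU}\big(1-2^R\,\mathrm{ReLU}(1-r)\big),$$
where the factor $2^R$ is implemented by $R$ doublings. Push $b$, replace $r$ by $2(r-b)$, and repeat for all $R$ digits. This takes $O(dR^2)$ layers in total. The description of the circuit is pushed one bit at a time, using biases.

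After the simulation, pop the output code and form its two integers by repeated doubling and addition. Halve each $p-e_{\min}$ times, and subtract. The width is $2d+O(1)$, and all parameters belong to a fixed finite set of rationals. ∎

### 5.5 Proof of Theorem 5

(a) Compute the vectors $\mathbf v_l$ of Section 5.3 explicitly, omitting the padding. This takes $O(W)$ operations on integers of $O(L\gamma+R)$ bits. By (C1), it gives a circuit of size $\widetilde O(W(L\beta+R))$.

Arrange the sums as binary trees. Each layer of $f$, and the final rounding, is then a subcircuit of polylogarithmic depth that reads only the preceding subcircuit. Inserting identity gates makes the circuit layered at a polylogarithmic cost. Apply Lemma 9.

(b) Split each entry of $\mathbf v_l$ into $L$ signed digits of $O(\gamma+R)$ bits. The pre-activations of a layer are obtained by multiplying an $N\times(N+1)$ matrix by an $(N+1)\times L$ matrix and propagating carries.

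By (C4), we can fix $n=n(\delta)$ so that an $n\times n$ by $n\times\lceil n^{0.17}\rceil$ product needs at most $n^{2+\delta/2}$ multiplications. Recursive use of this algorithm computes our product in $O(N^{2+\delta})$ operations. After clearing its fixed denominators, all integers have $O(\gamma+R+\log N)$ bits. Sum over the $L$ layers, and apply (C1) and Lemma 9. ∎

## 6 Proofs of results for real parameters

### 6.1 Proof of Theorem 7

Put $\Lambda=WB$. On $[0,1]^d$, the outputs of layer $l$ are at most $\Lambda^l$ in absolute value. Define $\tilde f$ by clipping the inputs to $[0,1]$ and truncating inputs, parameters and neuron outputs toward zero, to multiples of $2^{-b}$. The largest error $E_l$ in layer $l$ satisfies $E_0\le2^{-b}$ and
$$E_l\le\Lambda E_{l-1}+W2^{-b}\Lambda^{l-1}+2^{-b}\le\Lambda E_{l-1}+2^{-b}\Lambda^l.$$
Thus $E_L\le(L+1)2^{-b}\Lambda^L$, which is at most $\varepsilon/2$ for some $b=O(L\log\Lambda+\log(1/\varepsilon))$.

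All numbers in $\tilde f$ have $O(b)$ bits. As in Section 5.5, the map $g=\lceil\tilde f\rfloor$ is represented by a layered network with $\widetilde O(Wb+dR^2)$ parameters. Since $g$ is a nearest float to $\tilde f$,
$$|g-f|\le|g-\tilde f|+\varepsilon/2\le|\lceil f\rfloor-\tilde f|+\varepsilon/2\le|\lceil f\rfloor-f|+\varepsilon.\qquad∎$$

### 6.2 Proof of Theorem 8

We use bit extraction [3] and a counting argument. Let $n=Kk$. For $0\le i<n$, write
$$i/n=\sum_{r=1}^{\lceil(\log n)/p\rceil}2^{-p(r-1)}x_r,\qquad x_r\in2^{-p}\{0,\dots,2^p-1\}\subset\mathbb F.$$
Setting the remaining coordinates to zero gives a point $\mathbf x^{(i)}\in[0,1]^d\cap\mathbb F^d$. One neuron, with integer weights at most $n$, maps $\mathbf x^{(i)}$ to $i$.

Fix labels $y_0,\dots,y_{n-1}\in\{0,1\}$. For $0\le j<K$, let $\theta_j$ encode the stack $y_{jk}\cdots y_{jk+k-1}$ as in (3). Write $i=ak+c$ with $0\le c<k$, and put $\chi_j=\mathrm{sat}(i-jk+1)=\mathbb 1[a\ge j]$. Then
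$$c=i-k\sum_{j=1}^{K-1}\chi_j,\qquad\theta_a=\theta_0+\sum_{j=1}^{K-1}(\theta_j-\theta_{j-1})\chi_j.$$
The running values in both expressions are nonnegative, so $O(K)$ layers of constant width compute them. Now pop the bits $b_0,\dots,b_{k-1}$ from $\theta_a$ and accumulate
$$\sum_{j=0}^{k-1}\mathrm{ReLU}(b_j-|c-j|)=y_i.$$
All parameters are multiples of $4^{-k}$ of magnitude $O(n)$. Thus each of the $2^n$ labelings is realized by a network of the stated kind.

Since $0,1\in\mathbb F$, a floating-point network satisfying (1) with $\varepsilon=1/3$ determines the labeling. A network with at most $I$ parameters is specified by listing the value, source and target of each parameter. So there are at most $2^{O(I(w+\log(I+d)))}$ such networks.

If $I$ parameters suffice for every labeling, then $I(w+\log(I+d))=\Omega(n)$. Either $I\ge n$, or $\log(I+d)=O(\log(dK))$. Both cases give the claimed bound for some labeling. ∎

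## 7 Discussions

Theorem 1 uses skip connections to hold stored digits until they are needed. For the strictly layered model of [19], we obtain only Theorems 5(a) and 7. By Theorem 2, a layered version of Theorem 1 would remove the skip connections from every floating-point network at nearly linear cost. We know no such result. Our construction also does not preserve width, and it is not intended as a practical implementation.

A fully-connected network is described by about $N^2L\beta$ bits, so Theorem 1 loses a factor $N$. Theorem 5(b) nearly removes this loss for wide networks. Whether it can be removed for intermediate shapes remains open. By Lemma 9, proving that a polynomial loss is necessary would give a superlinear circuit lower bound for a polynomial-time problem.

Piecewise linearity is essential to Lemma 11, since it lets us summarize many layers by one matrix. The lemma applies to other computations made of additions and comparisons, such as the addition machines of Floyd and Knuth [8]. It does not apply to smooth activation functions.

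Finally, Theorem 7 depends on the magnitude $B$ of the parameters. For Boolean functions and constant depth, Maass [15] obtained a polynomial simulation with no such dependence. We do not know whether this is possible at arbitrary depth.

## 8 Conclusion

We have separated the effects of exact operations and real parameters on deep narrow ReLU and Step networks. Exact operations can be replaced by floating-point operations at nearly linear cost, with correctly rounded outputs on all inputs (Theorem 1). The resulting equivalence holds for every individual function (Corollary 3). Replacing real parameters can square the size (Theorems 7 and 8). For networks of bounded width, the advantage of the classical model therefore comes, up to logarithmic and format-dependent factors, from the number of bits stored in its parameters.

## References

[1] L. Adleman. Two theorems on random polynomial time. *FOCS*, 1978.

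[2] V. Ahvonen, D. Heiman, and A. Kuusisto. Descriptive complexity for neural networks via Boolean networks. arXiv:2308.06277.

[3] P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.

[4] M. C. Bell and S. Schleimer. The word problem for the mapping class group in quasi-linear time. arXiv:2511.02459.

[5] D. Coppersmith. Rapid multiplication of rectangular matrices. *SIAM J. Comput.*, 1982.

[6] Y. Ding, J. Liu, J. Xiong, and Y. Shi. On the universal approximability and complexity bounds of quantized ReLU neural networks. *ICLR*, 2019.

[7] I. Doron-Arad and E. Mossel. Why ReLU? A bit-model dichotomy for deep network training. arXiv:2602.19017.

[8] R. W. Floyd and D. E. Knuth. Addition machines. *SIAM J. Comput.*, 1990.

[9] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 1987.

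[10] D. Harvey and J. van der Hoeven. Integer multiplication in time $O(n\log n)$. *Ann. of Math.*, 2021.

[11] G. Hwang, Y. Park, W. Lee, and S. Park. Floating-point neural networks can represent almost all floating-point functions. *ICML*, 2025.

[12] G. Hwang, W. Lee, Y. Park, S. Park, and F. Saad. Floating-point neural networks are provably robust universal approximators. arXiv:2506.16065.

[13] R. M. Karp and M. O. Rabin. Efficient randomized pattern-matching algorithms. *IBM J. Res. Dev.*, 1987.

[14] A. Kratsios, D. Zvigelsky, and B. Hart. AI reasoning capabilities quantified via algorithmic complexity: Finite-precision ReLU-MLP representations of algorithms. arXiv:2508.18526.

[15] W. Maass. Bounds for the computational power and learning complexity of analog neural nets. *SIAM J. Comput.*, 1997.

[16] W. Ou, P. Schenkel, and H. Bölcskei. Three quantization regimes for ReLU networks. arXiv:2405.01952.

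[17] S. Park, J. Lee, C. Yun, and J. Shin. Provable memorization via deep neural networks using sub-linear parameters. *COLT*, 2021.

[18] S. Park, Y. Park, and G. Hwang. On minimum depth and width of floating-point neural networks for representing floating-point functions. *ICML*, 2026.

[19] Y. Park, G. Hwang, W. Lee, and S. Park. Expressive power of ReLU and Step networks under floating-point operations. arXiv:2401.15121.

[20] Y. Park, G. Hwang, W. Lee, and S. Park. Expressive power of floating-point neural networks with arbitrary reduction orders and inexact activation implementations. arXiv:2605.28704.

[21] N. Pippenger. Fast simulation of combinational logic networks by machines without random-access storage. *Allerton Conference*, 1977.

[22] N. Pippenger and M. J. Fischer. Relations among complexity measures. *J. ACM*, 1979.

[23] J. H. Reif and S. R. Tate. Optimal size integer division circuits. *SIAM J. Comput.*, 1990.

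[24] A. Schönhage. Schnelle Berechnung von Kettenbruchentwicklungen. *Acta Informatica*, 1971.

[25] A. Schönhage and V. Strassen. Schnelle Multiplikation großer Zahlen. *Computing*, 1971.

[26] H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *J. Comput. Syst. Sci.*, 1995.

[27] G. Vardi, G. Yehudai, and O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022.

[28] D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.
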